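# A Super-Memory Gradient Method with Accelerated Convergence for Nonconvex Subanalytic Problems

Claude

*Autonomous unpublished manuscript*

### Abstract

A super-memory gradient method for unconstrained optimization is proposed. It needs no problem constants. If the objective is bounded below and its gradient is Lipschitz continuous on the initial level set, the whole sequence of gradients tends to zero. If in addition the objective is subanalytic (for example, real analytic or semialgebraic) and the iterates are bounded, then the iterates converge. For every Łojasiewicz exponent in $(1/2,1)$, the exponents of the classical convergence rates are then doubled, up to logarithmic factors. In particular, after $k$ gradient evaluations both the gap to the limiting value and the least gradient norm are $o(k^{-2})$. Neither convexity nor second derivatives are required. The constants depend on the objective, and hence on the dimension.

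**Keywords:** Unconstrained optimization, Super-memory gradient method, Global convergence, Łojasiewicz inequality, Lipschitz selection

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable and may be nonconvex. We write $x_0,x_1,\dots$ for all the points at which a method evaluates the gradient, in order. We put $g_k=\nabla f(x_k)$, $f_k=f(x_k)$ and $L(x_0)=\{x: f(x)\le f(x_0)\}$. The notation $\tilde O(\cdot)$ hides a constant and a fixed power of $\log k$.

Memory and super-memory gradient methods combine the current gradient with a few stored vectors and use no matrices (Miele and Cantrell, 1969; Cragg and Levy, 1969). Zhang, in *A New Method for Unconstrained Optimization Problem*, considers the iteration

$$x_{k+1}=x_k+\frac{\alpha_k}{L_k}d_k,\qquad d_0=-g_0,\quad d_k=-(1-\alpha_k)g_k+\alpha_kd_{k-1}. \tag{2}$$

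Here $L_k\ge L_0>0$ estimates the Lipschitz constant, and a search gives $0<\alpha_0\le1$ and $0<\alpha_k<2/3$ for $k\ge1$. His main theorem states that $\|g_k\|\to0$ if $f$ is bounded below and $\nabla f$ is Lipschitz on an open convex neighborhood of $L(x_0)$. No rate is given.

Rates are known for related methods. Momentum methods with line or curve searches reach $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations (Lapucci et al., 2024; Donnini et al., 2025). For a fixed objective, bounds of this kind can be refined to $o(\varepsilon^{-2})$ (Gratton et al., 2024). Lipschitz second or third derivatives lower the exponent to $7/4$ or $5/3$ (Carmon et al., 2017), and these values are optimal for deterministic dimension-free bounds (Zhou, 2026).

More is known when $f$ is subanalytic. Near each stationary point $x^*$ there is then a Łojasiewicz inequality

$$\|\nabla f(x)\|\ge c\,|f(x)-f(x^*)|^{\theta},\qquad c>0,\quad \tfrac12\le\theta<1. \tag{3}$$

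For $\theta>1/2$, bounded gradient-type sequences converge at the rates in the middle column below (Attouch and Bolte, 2009; Frankel et al., 2015). The usual analysis of momentum methods gives the same exponents (Li et al., 2017). Without reference to $\theta$, the least gradient norm is $o(1/k)$ (Josz, 2023). For subanalytic $f$ with Lipschitz gradient on $L(x_0)$ and bounded iterates, our method attains the last column.

| Quantity | Classical rate | This paper |
|---|---|---|
| $\Vert x_k-x^*\Vert$ | $O(k^{-(1-\theta)/(2\theta-1)})$ | $\tilde O(k^{-2(1-\theta)/(2\theta-1)})$ |
| $f_k-f(x^*)$ | $O(k^{-1/(2\theta-1)})$ | $\tilde O(k^{-2/(2\theta-1)})$ |
| $\min_{i\le k}\Vert g_i\Vert$ | $O(k^{-\theta/(2\theta-1)})$ | $\tilde O(k^{-2\theta/(2\theta-1)})$ |

The method also retains Zhang's conclusion for general $f$, under slightly weaker hypotheses than his. A change of method is necessary, since an example shows that (2) cannot improve on the middle column.

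Such a doubling of exponents is known for convex functions (Nemirovskii and Nesterov, 1985; Roulet and d'Aspremont, 2020), and acceleration is known for quasar-convex functions (Hinder et al., 2020). To our knowledge it is new for general subanalytic functions with Lipschitz gradient. Our constants are not dimension-free; for $\theta=1/2$, dimension-free acceleration under the gradient inequality alone is impossible (Yue et al., 2023). Cubic regularization has faster rates under (3), but it uses Hessians and requires them to be Lipschitz (Zhou et al., 2018).

Several ingredients come from earlier work. Searching along a sum of gradients goes back to Nemirovski (see Narkiss and Zibulevsky, 2005). Bisection along the momentum direction is used by Hinder et al. (2020), and nested quadratic regularization by Allen-Zhu (2018) and Lan et al. (2023). The main new ingredient is Lemma 6, which supplies a Lipschitz vector field in place of the field $x-x^*$ of convex analysis. It is related in spirit to the near-critical value estimates of Yomdin (1983) and to Lipschitz stratification (Parusiński, 1994). Its proof uses the selection theorem of Fefferman and Shvartsman (2018).

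Section 2 gives the algorithm and its elementary properties. Section 3 proves global convergence and the rates.

## 2. New Super-Memory Gradient Method

The following assumptions hold throughout.

**(H1)** $f$ is bounded below. We put $\Delta=f(x_0)-\inf f$.

**(H2)** There is $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in L(x_0)$.

The method uses two procedures. They share an estimate $M$, which starts at any $M_0>0$ and is never reset.

**Procedure Run$(F,z,T)$.** Set $z_0=z$ and $d_0=0$. Perform Steps 1–3 for $i=1,\dots,T$, and return $z_T$.

**Step 1** Put $v=d_{i-1}/M$, $m=\min\{0,F(z_{i-1}+v)-F(z_{i-1})\}$ and

$$\psi(t)=F(z_{i-1}+tv)-F(z_{i-1})-mt.$$

Bisect $[0,1]$ exactly $\lceil2\log_2T\rceil$ times. The midpoint replaces the left endpoint if $\psi\le0$ there, and replaces the right endpoint otherwise. If $[t,t']$ is the final interval, put $y_i=z_{i-1}+tv$.

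**Step 2** Compute $h_i=\nabla F(y_i)$. While $F(y_i-h_i/M)>F(y_i)-\|h_i\|^2/(2M)$, double $M$.

**Step 3** Let $z_i$ be a point of least $F$-value among $z_{i-1}+v$ and $y_i-h_i/M$. Put $d_i=d_{i-1}-h_i$.

We say that a call *visits* the points $y_i,z_i$ of all runs executed within it. These include its starting point, because $y_1=z_0$.

**Procedure Cycle$_j(F,a)$**, for a given integer $b\ge2$. If $j=0$, return Run$(F,a,1)$, which is one gradient step. If $j\ge1$, proceed as follows.

**Step 1** Put $G(x)=F(x)+b^{-2j}\|x-a\|^2$ and $u_0=a$.

**Step 2** For $s=1,\dots,b$, compute

$$u_s'=\text{Run}(G,u_{s-1},b^{j+1}),\qquad u_s=\text{Cycle}_{j-1}(G,u_s').$$

**Step 3** Return a point of least $F$-value among all points visited by this call.

**New Algorithm:** $x_0\in\mathbb R^n$; $M:=M_0>0$; $a:=x_0$; $b:=2$.

**Step 1** Repeat the following $b^2$ times: perform $a:=\text{Cycle}_0(f,a)$ exactly $b^b(1+b^3)$ times, and then perform $a:=\text{Cycle}_b(f,a)$ once.

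**Step 2** Increase $b$ by one and return to Step 1.

One execution of Step 1 is *stage* $b$. The calls it makes directly are *outer calls*, and those of Cycle$_0$ are *plain steps*. The *gain* of a call with objective $F$ is the value of $F$ at its starting point minus the value at its output. We omit a stopping test, so the sequence $\{x_k\}$ of all the points $y_i$ is infinite.

Each $h_i$ is a gradient of $f$ plus a combination of the differences between $y_i$ and at most $b$ stored points. By Lemma 4 below, the method stores $O(\log k)$ vectors and uses $O(\log k)$ function values per gradient.

Put $L'=L+1$, $\bar M=\max\{M_0,2L'\}$ and $c_0=\sqrt{2\bar M}$.

**Lemma 1** Every call terminates, $M\le\bar M$ throughout, and the following hold.

(i) In each run, $F(z_i)+\|h_i\|^2/c_0^2\le F(y_i)\le F(z_{i-1})$.

(ii) For $j\ge1$, every point $x$ visited by Cycle$_j(F,a)$ satisfies $G(x)\le F(a)$.

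(iii) Within an outer call started at $a$, every call has objective $F=f+Q$, where $Q$ is a possibly empty sum of terms $b^{-2j}\|x-a_j\|^2$ with distinct $j\ge1$. Its starting point $z$ satisfies $F(z)\le f(a)\le f(x_0)$, and $\nabla F$ is $L'$-Lipschitz on $\{F\le F(z)\}$.

**Proof** We have $\psi(0)=0\le\psi(1)$, so bisection preserves $\psi(t)\le0\le\psi(t')$. Since $m\le0$, it follows that $F(y_i)\le F(z_{i-1})$. Steps 2 and 3 give $F(z_i)\le F(y_i)-\|h_i\|^2/(2M)$.

By induction on $j$, using $G\ge F$ and $G(a)=F(a)$, no call visits a point where its objective exceeds its starting value. This gives (ii) and the inequalities in (iii). Since $Q\ge0$, we have $\{F\le F(z)\}\subset L(x_0)$. The Lipschitz constant of $\nabla Q$ is at most $2\sum_{j\ge1}4^{-j}<1$, which completes (iii).

It remains to bound $M$. The doubling loop stops at once if $h_i=0$. Otherwise let $\varphi(\tau)=F(y_i-\tau h_i)$. Up to the first positive zero of $\varphi'$, if there is one, these points lie in $\{F\le F(y_i)\}$. Hence $\varphi'(\tau)\le-(1-L'\tau)\|h_i\|^2$ there, and that zero is at least $1/L'$. Integration shows that the loop stops whenever $M\ge L'$. Thus $M\le\bar M$, and (i) follows. ∎

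**Lemma 2** There is $C_1>0$, depending only on $L$ and $M_0$, such that every run with gain $D$ satisfies

$$\|d_i\|\le C_1\sqrt D\quad(1\le i\le T),\qquad \|y_{i+1}-y_i\|\le C_1\sqrt D\quad(1\le i<T).$$

**Proof** We first show that, in iteration $i$,

$$h_i^Tv-m=\psi'(t)\ge-L'\|v\|^2/T^2. \tag{4}$$

We may assume $\psi'(t)<0$. Since $\psi(t')\ge\psi(t)$, the function $\psi'$ has a first zero $\tau$ in $(t,t')$, and $\psi(\tau)\le\psi(t)\le0$. The points with parameters $t$ and $\tau$ therefore both lie in $\{F\le F(z_{i-1})\}$. Now (4) follows from Lemma 1(iii) and $\tau-t\le T^{-2}$.

Let $D_i=F(z_{i-1})-F(z_i)$. Step 3 and Lemma 1 give $-m\le D_i$ and $\|h_i\|^2\le2\bar MD_i$. Multiplying (4) by the value of $M$ used in Step 1, we obtain

$$-h_i^Td_{i-1}\le\bar MD_i+\frac{L'}{M_0T^2}\|d_{i-1}\|^2 .$$

Therefore

$$\|d_i\|^2\le\Big(1+\frac{2L'}{M_0T^2}\Big)\|d_{i-1}\|^2+4\bar MD_i ,$$

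and so $\|d_i\|^2\le4\bar M\exp(2L'/(M_0T))\,D$.

Finally, $\|y_{i+1}-z_i\|\le\|d_i\|/M_0$ and $\|z_i-y_i\|\le\max\{\|d_{i-1}\|,\|h_i\|\}/M_0$. These give the second estimate. ∎

**Lemma 3** (i) If Cycle$_j(F,a)$, $j\ge1$, has gain $D$, then every point $x$ it visits satisfies

$$\|x-a\|\le b^j\sqrt D,\qquad F(a)-D\le G(x)\le F(a).$$

(ii) Suppose an outer call starts at $a$, has gain $D$ and evaluates $w$ gradients. Then it visits only points within distance $C_2w\sqrt D$ of $a$, where $C_2=\max\{1,c_0/M_0\}$. Each of its points $x_k$ satisfies $\|g_k\|\le(c_0+2)\sqrt D$.

**Proof** Step 3 of the cycle gives $F(x)\ge F(a)-D$. Together with Lemma 1(ii), this proves (i).

A plain step has length at most $c_0\sqrt D/M_0$, and a call of Cycle$_b$ has $w\ge b^b$. This gives the distance bound in (ii).

Let $x_k=y_i$ belong to a run with objective $F=f+Q$. Every point visited by that run satisfies $f(a)-D\le f\le F\le f(a)$. Hence $\|h_i\|\le c_0\sqrt D$ and $Q(y_i)\le D$. The latter inequality implies $\|\nabla Q(y_i)\|\le2\sum_{j\ge1}b^{-j}\sqrt D\le2\sqrt D$. Since $g_k=h_i-\nabla Q(y_i)$, the claim follows. ∎

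**Lemma 4** At least $k/2$ of the points $x_0,\dots,x_{k-1}$ belong to plain steps, and these steps precede the outer call containing $x_k$. If $x_k$ belongs to stage $b\ge3$, then

$$(b-1)^{b-1}\le k\le24\,b^6(b-1)^{b-1},\qquad b\le1+\log_2k. \tag{5}$$

**Proof** The number $W_j$ of gradients evaluated by Cycle$_j$ satisfies $W_0=1$ and $W_j=b(b^{j+1}+W_{j-1})$. Thus $W_j=b^j(1+jb^2)$. Each outer call of Cycle$_b$ is immediately preceded by $W_b$ plain steps, which proves the first assertion.

Stage $b$ uses $2b^2W_b$ gradients, a number between $b^b$ and $4b^{b+5}$. Hence $(b-1)^{b-1}\le k\le8b^{b+5}$. Now use $b^{b-1}\le3(b-1)^{b-1}$ and $2^{b-1}\le(b-1)^{b-1}$. ∎

## 3. Global Convergence

In this section *definable* means globally subanalytic. Semialgebraic functions are definable. So is the restriction to a ball of a continuous subanalytic function on $\mathbb R^n$, and in particular of a real analytic function. We use four published results.

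**(T1)** (See van den Dries and Miller, 1996.) A set described by a first-order formula in definable sets and functions is definable. In a definable family of subsets of $\mathbb R$, each member is a union of points and intervals, whose number is bounded independently of the parameter. A definable function of one variable is $C^1$ outside a finite set. Every definable family of nonempty sets has a definable choice function.

**(T2)** (Preparation theorem: Parusiński, 1994; Lion and Rolin, 1997; van den Dries and Speissegger, 2002.) Let $u:\mathbb R^p\times\mathbb R\to\mathbb R$ be definable. Its domain is covered by finitely many definable sets, on each of which

$$u(\pi,t)=\beta(\pi)\,|t-\zeta(\pi)|^{\lambda}\,U(\pi,t)\qquad\text{for }t\ne\zeta(\pi).$$

Here $\lambda$ is a rational constant, $\beta,\zeta,U$ are definable, and $1/2\le U\le3/2$.

**(T3)** (Fefferman and Shvartsman, 2018.) There is $\gamma=\gamma(n)\ge1$ with the following property. Let a nonempty compact convex set $K(x)\subset\mathbb R^n$ be given for each point $x$ of a metric space. Suppose that on every subset of at most $2^n$ points there is a $\lambda$-Lipschitz map $X$ with $X(x)\in K(x)$. Then there is a $\gamma\lambda$-Lipschitz map with this property on the whole space.

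**(T4)** (Bolte et al., 2007.) A $C^1$ subanalytic function satisfies (3) near each stationary point, for some $c$ and $\theta$.

**Lemma 5** Let $u(\pi,t)$ be definable. There is $B$ such that, for all $\pi$ and all $H>0$, the set of $t$ at which $\partial_tu$ exists and $|\partial_tu|>H|u|$ has measure at most $B/H$.

**Proof** Discard the zeros of $u$ in this set, which are isolated. Split the rest according to the sets in (T2) and the signs of $u$, $\partial_tu$ and $t-\zeta(\pi)$. By (T1), this gives a number of points and intervals that is bounded independently of $\pi$ and $H$.

Take a subinterval of finite length $\ell$ in one of these intervals. Between its two trisection points, $\ln|u|$ changes by at least $H\ell/3$. The distances of these two points from $\zeta(\pi)$ differ by a factor of at most $2$, so by (T2) the change is at most $|\lambda|\ln2+\ln3$. Thus $\ell\le3(|\lambda|\ln2+\ln3)/H$. Only finitely many exponents $\lambda$ occur, and the lemma follows. ∎

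**Lemma 6** Let $\Omega$ be open, let $f|_\Omega$ be definable, and let $\kappa>0$. There is a constant $A$ with the following property. Let $F=f+Q$, where $Q$ is any polynomial of degree at most two, and let $a\in\mathbb R^n$ and $R,\sigma>0$. Then there is a set $Z=Z(F,a,R,\sigma)\subset\mathbb R$, consisting of at most $A$ points and intervals of length at most $A\sigma$, such that for every $E\notin Z$ the set

$$S_E=\{x\in\Omega:\ \|x-a\|\le R,\ |F(x)-E|\le\sigma\}$$

carries a map $X:S_E\to\mathbb R^n$ with

$$X(x)^T\nabla F(x)\ge\sigma,\qquad\|X(x)\|\le\kappa R,\qquad\|X(x)-X(y)\|\le\kappa\|x-y\|. \tag{6}$$

**Proof** Put $N=2^n$. Call a tuple $(\xi_1,\dots,\xi_N)\in\Omega^N$, with repetitions allowed, *bad* if no vectors $w_1,\dots,w_N$ satisfy

$$w_i^T\nabla F(\xi_i)\ge\sigma,\qquad\|w_i\|\le\kappa R,\qquad\|w_i-w_l\|\le\frac\kappa\gamma\|\xi_i-\xi_l\| \tag{7}$$

for all $i,l$. Let $Z$ be the set of $E$ for which $S_E^N$ contains a bad tuple. If $E\notin Z$, we obtain (6) by applying (T3) on $S_E$ to the sets

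$$K(x)=\{w:\ w^T\nabla F(x)\ge\sigma,\ \|w\|\le\kappa R\}.$$

The sets $Z$ form a definable family with the finite-dimensional parameter $\pi=(Q,a,R,\sigma)$. By (T1) they have boundedly many components. Here and below, all bounds are independent of $\pi$. It remains to show that $Z$ has measure $O(\sigma)$.

For $E\in Z$ choose a bad tuple $(\xi_1(E),\dots,\xi_N(E))\in S_E^N$, definably in $(\pi,E)$, and extend these maps by zero elsewhere. Let $Z^\circ$ be the set of interior points of $Z$ near which all the $\xi_i$ are $C^1$. Then $Z\setminus Z^\circ$ is finite.

For $E\in Z^\circ$, the vectors $w_i=2\sigma\xi_i'(E)$ must violate (7). Hence at least one of the following holds.

1. For some $i$, $(F\circ\xi_i)'(E)<1/2$.
2. For some coordinate $u$ of some $\xi_i$ and some sign, $\pm u'(E)>\kappa R/(2\sigma\sqrt n)$.
3. For some coordinate $u$ of some $\xi_i-\xi_l$, $|u'(E)|>\kappa|u(E)|/(2\gamma\sigma)$.

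Fix the indices and the sign. Each of the first two conditions then defines a union of boundedly many intervals in $Z^\circ$.

On an interval of the first kind, $F(\xi_i(E))-E$ has derivative less than $-1/2$ and stays in $[-\sigma,\sigma]$. So the interval has length at most $4\sigma$.

On an interval of the second kind, $u$ varies by at most $2R$. So the interval has length at most $4\sigma\sqrt n/\kappa$.

By Lemma 5, the third condition defines a set of measure at most $2B\gamma\sigma/\kappa$. Summing over the indices and signs completes the proof. ∎

From now on, Lemma 6 is used with $\kappa=1/(2C_1^2+2C_1)$. The next lemma says that a long run with small gain can start only at an exceptional level.

**Lemma 7** Let $\Omega$ be open and $f|_\Omega$ definable. Suppose that Run$(F,z,T)$ has gain at most $\sigma$, that its points $y_i$ lie in $\Omega$ and satisfy $\|y_i-a\|\le R$, and that $T\ge R/\sqrt\sigma$. Then $F(z)\in Z(F,a,R,\sigma)$.

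**Proof** Suppose $E=F(z)\notin Z$. By Lemma 1(i), all the $y_i$ lie in $S_E$. Take $X$ as in (6) and put $X_i=X(y_i)$. Since $h_i=d_{i-1}-d_i$ and $d_0=0$, summation by parts gives

$$T\sigma\le\sum_{i=1}^T\langle X_i,h_i\rangle=\sum_{i=1}^{T-1}\langle X_{i+1}-X_i,d_i\rangle-\langle X_T,d_T\rangle .$$

By (6) and Lemma 2, the right side is at most

$$\kappa C_1^2T\sigma+\kappa C_1R\sqrt\sigma\le\kappa(C_1^2+C_1)T\sigma=T\sigma/2 .$$

This is a contradiction. ∎

**Lemma 8** Let $\Omega$ be an open set containing all the $x_k$, with $f|_\Omega$ definable. There is $b_0$ such that, in every stage $b\ge b_0$, each call Cycle$_j(F,a)$ with gain $D$ evaluates the gradient at some point $y$ with

$$\|\nabla F(y)\|\le(c_0+2j)\,b^{-j}\sqrt D. \tag{8}$$

**Proof** Choose $b_0$ so that $b>A(2A+1)\lceil2\log_2b\rceil$ for all $b\ge b_0$. We use induction on $j$. The case $j=0$ is Lemma 1(i).

Let $j\ge1$, and put $\delta_s=G(u_{s-1})-G(u_s)$. This is the sum of the gains of the $s$th run and the $s$th inner cycle. Both gains are nonnegative, and $\delta_s\le D$ by Lemma 3(i).

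We claim that some inner cycle has gain at most $\sigma_0=D/b^2$. Suppose not. Then $D>0$ and $\sigma_0<\delta_s\le b^2\sigma_0$ for all $s$. Divide the indices $s$ into the classes

$$\sigma/2<\delta_s\le\sigma,\qquad\sigma=2^l\sigma_0,\quad l=1,\dots,\lceil2\log_2b\rceil .$$

Fix a class and put $R=b^j\sqrt D$. For $s$ in this class, the $s$th run has gain at most $\sigma$. It stays within distance $R$ of $a$ by Lemma 3(i), and its length is $b^{j+1}=R/\sqrt{\sigma_0}\ge R/\sqrt\sigma$. Lemma 7 gives

$$G(u_{s-1})\in Z(G,a,R,\sigma).$$

For different $s$ in the class, these values are more than $\sigma/2$ apart. So the class has at most $A(2A+1)$ members. Summing over the classes contradicts the choice of $b_0$, and the claim is proved.

Apply the induction hypothesis to an inner cycle with gain at most $D/b^2$. It gives a point $y$ with

$$\|\nabla G(y)\|\le(c_0+2j-2)\,b^{-j}\sqrt D .$$

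By Lemma 3(i), $\|\nabla G(y)-\nabla F(y)\|=2b^{-2j}\|y-a\|\le2b^{-j}\sqrt D$. This proves (8). ∎

**Theorem** Assume (H1) and (H2), and let $\{x_k\}$ be the sequence of all points at which the new algorithm evaluates the gradient.

**(a)** We have $\lim_{k\to\infty}\|g_k\|=0$ and $\min_{i\le k}\|g_i\|^2\le4\bar M\Delta/(k+1)$.

**(b)** If $f$ is semialgebraic, then $\min_{i\le k}\|g_i\|=\tilde O(1/k)$, whether or not $\{x_k\}$ is bounded.

**(c)** If $f$ is subanalytic and $\{x_k\}$ is bounded (as it is when $L(x_0)$ is bounded), then $x_k$ converges to a stationary point $x^*$. If (3) holds near $x^*$ with $\theta\in(1/2,1)$, then

$$0\le f_k-f(x^*)=\tilde O\big(k^{-\frac{2}{2\theta-1}}\big),\qquad\|x_k-x^*\|=\tilde O\big(k^{-\frac{2(1-\theta)}{2\theta-1}}\big), \tag{9}$$

$$\|g_k\|=\tilde O\big(k^{-\frac1{2\theta-1}}\big),\qquad\min_{i\le k}\|g_i\|=\tilde O\big(k^{-\frac{2\theta}{2\theta-1}}\big). \tag{10}$$

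If (3) holds with $\theta=1/2$, these four quantities tend to zero R-linearly. In either case,

$$f_k-f(x^*)=o(k^{-2}),\qquad\|g_k\|=o(k^{-1}),\qquad\min_{i\le k}\|g_i\|=o(k^{-2}).$$

**Proof** (a) The gains of the outer calls are nonnegative and have sum at most $\Delta$. They therefore tend to zero, and Lemma 3(ii) gives $\|g_k\|\to0$. By Lemma 4, at least $(k+1)/2$ of the points $x_0,\dots,x_k$ belong to plain steps. A plain step from $x_i$ has gain at least $\|g_i\|^2/(2\bar M)$, which gives the stated bound.

(b) Put $\mu_b=(c_0+2b)^2b^{-2b}$. By (5),

$$\mu_{b-1}=\tilde O(k^{-2})\quad\text{when }x_k\text{ belongs to stage }b. \tag{11}$$

For large $k$, apply Lemma 8 with $\Omega=\mathbb R^n$ to an outer call of Cycle$_{b-1}$ in stage $b-1$. It gives an index $i<k$ with $\|g_i\|^2\le\mu_{b-1}\Delta$.

(c) Take for $\Omega$ an open ball containing all the $x_k$. The values of $f$ at the starting points of the outer calls decrease to a limit $f^*$. If $x_k$ belongs to an outer call with starting point $a$ and output $a^+$, then

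$$f^*\le f(a^+)\le f_k\le f(a). \tag{12}$$

We write $e_k=f(a)-f^*$. The gain of that call is at most $e_k$.

By (12) and part (a), every accumulation point of $\{x_k\}$ is stationary and has value $f^*$. Cover the compact set of these points by finitely many neighborhoods from (T4), and enlarge the exponents if necessary. We obtain $c>0$ and $\theta\in(1/2,1)$ such that

$$\|g_k\|\ge c\,(f_k-f^*)^\theta\quad\text{for all large }k. \tag{13}$$

The following argument applies to any $\theta\in(1/2,1)$ for which (13) holds.

Consider an outer call of Cycle$_b$ with $b$ large, and put $e=f(a)-f^*$ and $e^+=f(a^+)-f^*$. By Lemma 8, (12) and (13), the call contains a point $x_i$ with

$$c^2(e^+)^{2\theta}\le\|g_i\|^2\le\mu_b(e-e^+). \tag{14}$$

If $e^+>e/2$, then $e-e^+<e^+$, so $(e^+)^{2\theta-1}\le\mu_b/c^2$. In all cases, therefore,

$$e^+\le\max\{e/2,\ \eta_b\},\qquad\eta_b=(\mu_b/c^2)^{1/(2\theta-1)} .$$

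Plain steps do not increase $f$. Hence the last of the $b^2$ outer calls of Cycle$_b$ starts with $e\le\max\{2^{1-b^2}\Delta,\eta_b\}$. Since $\ln(1/\eta_b)=O(b\ln b)$, this maximum equals $\eta_b$ for large $b$. By (14), that call contains a point with $\|g_i\|^2\le\mu_b\eta_b$.

Now let $x_k$ belong to stage $b$, with $k$ large. Applying the preceding paragraph to stage $b-1$ and using (11), we find

$$e_k\le\eta_{b-1}=\tilde O\big(k^{-\frac2{2\theta-1}}\big),\qquad\min_{i\le k}\|g_i\|\le\sqrt{\mu_{b-1}\eta_{b-1}}=\tilde O\big(k^{-\frac{2\theta}{2\theta-1}}\big).$$

Moreover $f_k-f^*\le e_k$ by (12), and $\|g_k\|\le(c_0+2)\sqrt{e_k}$ by Lemma 3(ii).

Since $\theta<1$, the series $\sum_i\sqrt{e_i}$ converges. By Lemma 3(ii), an outer call with index set $I$ visits only points within distance $C_2\sum_{i\in I}\sqrt{e_i}$ of its start. The starting points therefore converge to a point $x^*$. By Lemma 4, the call containing $x_k$ begins at an index of at least $k/2$. Thus

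$$\|x_k-x^*\|\le2C_2\sum_{i\ge k/2}\sqrt{e_i}. \tag{15}$$

The right side is $\tilde O(k^{-2(1-\theta)/(2\theta-1)})$. In particular $x_k\to x^*$, the point $x^*$ is stationary, and $f(x^*)=f^*$.

Because $x_k\to x^*$, inequality (13) holds with every exponent for which (3) holds near $x^*$. This proves (9) and (10).

If (3) holds with $\theta=1/2$, each sufficiently late plain step reduces $f(a)-f^*$ by at least the fraction $c^2/c_0^2$. By Lemma 4, $e_k$ then tends to zero R-linearly. The same follows for the four quantities from (12), Lemma 3(ii) and (15).

The final assertions hold because $1/(2\theta-1)>1$ and $2\theta/(2\theta-1)>2$ for $\theta\in(1/2,1)$. ∎

**Example** The iteration (2) cannot attain these rates. Let $n=1$ and $f(x)=x^q$, with $q\ge4$ even. Zhang's hypotheses hold, and (3) holds at $0$ with $\theta=1-1/q$. Put $\beta=2q/L_0$, and take $x_0>0$ so small that

$$\beta x_0^{q-2}<1,\qquad(1-\beta x_0^{q-2})^{q-1}\ge4/5 .$$

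We claim that the iterates of (2) satisfy $0<x_k\le x_0$ and $0<-d_k\le2g_k$. This is true for $k=0$. If it is true for $k$, then

$$x_k(1-\beta x_k^{q-2})\le x_{k+1}<x_k, \tag{16}$$

so $g_k\le\frac54g_{k+1}$. Consequently $0<-d_{k+1}\le(1+\frac32\alpha_{k+1})g_{k+1}\le2g_{k+1}$, which proves the claim.

By (16), the differences $x_{k+1}^{2-q}-x_k^{2-q}$ are bounded. Since $1/(q-2)=(1-\theta)/(2\theta-1)$, there is $c'>0$ such that, for all $k\ge1$,

$$x_k\ge c'k^{-\frac{1-\theta}{2\theta-1}},\qquad f_k\ge c'k^{-\frac1{2\theta-1}},\qquad\min_{i\le k}|g_i|\ge c'k^{-\frac{\theta}{2\theta-1}} .$$

These exponents are half of the corresponding ones in (9) and (10).

## References

Allen-Zhu, Z. (2018). How to make the gradients small stochastically: even faster convex and nonconvex SGD, *NeurIPS*.

Attouch, H., and Bolte, J. (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.*, 116: 5–16.

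Bolte, J., Daniilidis, A., and Lewis, A. (2007). The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.*, 17: 1205–1223.

Carmon, Y., Duchi, J.C., Hinder, O., and Sidford, A. (2017). "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions, *ICML*.

Cragg, E.E., and Levy, A.V. (1969). Study on a supermemory gradient method for the minimization of functions, *J. Optim. Theory Appl.*, 4: 191–205.

Donnini, F., Lapucci, M., and Mansueto, P. (2025). Efficient globalization of heavy-ball type methods for unconstrained optimization based on curve searches, arXiv:2505.19705.

Fefferman, C., and Shvartsman, P. (2018). Sharp finiteness principles for Lipschitz selections, *Geom. Funct. Anal.*, 28: 1641–1705.

Frankel, P., Garrigos, G., and Peypouquet, J. (2015). Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates, *J. Optim. Theory Appl.*, 165: 874–900.

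Gratton, S., Sim, C.-K., and Toint, Ph.L. (2024). Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$, arXiv:2408.09124.

Hinder, O., Sidford, A., and Sohoni, N. (2020). Near-optimal methods for minimizing star-convex functions and beyond, *COLT*.

Josz, C. (2023). Global convergence of the gradient method for functions definable in o-minimal structures, arXiv:2303.03534.

Lan, G., Ouyang, Y., and Zhang, Z. (2023). Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.

Lapucci, M., Liuzzi, G., Lucidi, S., Pucci, D., and Sciandrone, M. (2024). A globally convergent gradient method with momentum, arXiv:2403.17613.

Li, Q., Zhou, Y., Liang, Y., and Varshney, P.K. (2017). Convergence analysis of proximal gradient with momentum for nonconvex optimization, *ICML*.

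Lion, J.-M., and Rolin, J.-P. (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles, *Ann. Inst. Fourier*, 47: 859–884.

Miele, A., and Cantrell, J.W. (1969). Study on a memory gradient method for the minimization of functions, *J. Optim. Theory Appl.*, 3: 459–470.

Narkiss, G., and Zibulevsky, M. (2005). Sequential subspace optimization method for large-scale unconstrained problems, technical report, Technion.

Nemirovskii, A.S., and Nesterov, Yu.E. (1985). Optimal methods of smooth convex minimization, *USSR Comput. Math. Math. Phys.*, 25(2): 21–30.

Parusiński, A. (1994). Lipschitz stratification of subanalytic sets, *Ann. Sci. École Norm. Sup.*, 27: 661–696.

Roulet, V., and d'Aspremont, A. (2020). Sharpness, restart, and acceleration, *SIAM J. Optim.*, 30: 262–289.

van den Dries, L., and Miller, C. (1996). Geometric categories and o-minimal structures, *Duke Math. J.*, 84: 497–540.

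van den Dries, L., and Speissegger, P. (2002). O-minimal preparation theorems, in *Model Theory and Applications*, Quad. Mat., 11: 87–116.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, 264: 495–515.

Yue, P., Fang, C., and Lin, Z. (2023). On the lower bound of minimizing Polyak–Łojasiewicz functions, *COLT*.

Zhang, Zhiguang. A new method for unconstrained optimization problem.

Zhou, D. (2026). Sharp first-order lower bounds for higher-order smooth nonconvex optimization, arXiv:2606.05438.

Zhou, Y., Wang, Z., and Liang, Y. (2018). Convergence of cubic regularization for nonconvex optimization under KŁ property, *NeurIPS*.
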